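# A short proof of convergence of self-adaptive Krasnosel'skii–Mann methods for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

N. T. Q. Anh (2018) proved weak convergence of a self-adaptive Krasnosel'skii–Mann method for the consistent multiple-sets split feasibility problem in real Hilbert spaces. She also proved strong convergence of its combination with steepest descent for a strongly monotone, Lipschitz continuous mapping. We give short, self-contained proofs of both theorems under the original parameter conditions, for products and for averages of projections. Both follow from one inequality: on bounded sets, a Krasnosel'skii–Mann step decreases the squared distance to a solution by at least a fixed multiple of a convex function that vanishes exactly on the solution set. The strong convergence proof needs no demiclosedness principle, no Maingé lemma and no subsequence of the iterates.

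**Key words:** Multiple-sets split feasibility problem, self-adaptive step size, variational inequality.

**2010 AMS Mathematics classification:** 47J25, 47N10, 90C25.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a bounded linear mapping $A:H_1\to H_2$, and closed convex sets $C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$. The multiple-sets split feasibility problem (MSSFP) asks for a point of
$$\Gamma=\{x\in H_1:\ x\in C_i\ \ (1\le i\le p),\quad Ax\in Q_j\ \ (1\le j\le r)\}.\tag{1.1}$$
The condition $\Gamma\neq\emptyset$ is a standing assumption.

The split feasibility problem goes back to Censor and Elfving [8], and its multiple-sets form to Censor *et al* [9]. Xu [17] studied Krasnosel'skii–Mann methods for it, and López *et al* [13] proposed, for $p=r=1$, a step size that does not involve $\|A\|$. Buong [3] built methods from mappings $P_1,P_2$ chosen as follows.

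(c) $P_1$ is $P_{C_p}\cdots P_{C_1}$ or $\sum_{i=1}^p\alpha_iP_{C_i}$, and $P_2$ is $P_{Q_r}\cdots P_{Q_1}$ or $\sum_{j=1}^r\beta_jP_{Q_j}$. Here $P_K$ is the metric projection onto $K$, the weights are positive, and $\sum_i\alpha_i=\sum_j\beta_j=1$.

Anh [1] combined these ideas. Given $x^k\in H_1$, put
$$u^k=A^*(I-P_2)Ax^k,\qquad \tau_k=\frac{\rho_k\|(I-P_2)Ax^k\|^2}{2(\|u^k\|+\lambda_k)^2},$$
$$y^k=(1-\gamma_k)x^k+\gamma_k\,(P_1x^k-\tau_ku^k).\tag{1.2}$$
Starting from any $x^1\in H_1$, the two methods of [1] are
$$x^{k+1}=y^k\tag{1.3}$$
and
$$x^{k+1}=(I-t_k\mu F)y^k,\tag{1.4}$$
where $F:H_1\to H_1$ is strongly monotone and Lipschitz continuous. The conditions on the parameters are:

($\gamma$) $\gamma_k\in[a,b]\subset(0,(p+1)/(2p))$;

($\rho'$) $\rho_k\in[\varepsilon,(r+1)/r-\varepsilon]$ for some $\varepsilon>0$;

($\lambda$) $\lambda_k\in[c,d]\subset(0,\infty)$;

(t) $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$.

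Theorems 3.1 and 3.2 of [1], restated in Section 3 with the same numbers, assert weak convergence of (1.3) and strong convergence of (1.4). Their proofs rest on six quoted lemmas, including the demiclosedness principle, the calculus of averaged mappings and Maingé's lemma [14]. For (1.4), the argument splits according to whether the distance to a solution is eventually monotone.

A second route is to check the hypotheses of a general theorem on sequences of quasi-nonexpansive operators, such as those of Hirstoaga [12], Aoyama and Kohsaka [2], or Cegielski, Reich and Zalas [6]. This moves the convergence argument into the quoted theorem. Cegielski and Zalas [7] use instead an $\varepsilon$–$\delta$ condition on the distance to the solution set; see also [11, Theorem 2.17]. Its application to the MSSFP in [5, Theorem 3.1] assumes that $A$ has closed range and that the sets are boundedly regular. Neither is assumed here.

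Our proof rests on three observations.

1. The progress made in (1.2) can be bounded below by a *convex* function $\varphi$ of $x^k$ whose zero set is $\Gamma$. All four choices in (c) are then treated together, and demiclosedness is not needed.
2. If the error of (1.4) is measured at $y^k$ rather than at $x^k$, the progress term and the linear error term are evaluated at the *same point*. We therefore never have to show that $x^{k+1}-x^k$ is small.
3. The points of a ball at which the linear term exceeds a positive tolerance lie in a bounded closed convex set that misses $\Gamma$. There $\varphi$ has a positive minimum, so it dominates the linear term once $t_k$ is small. This replaces the analysis of cases and subsequences.

Several ingredients are known. Lemma 2.1 is a form of estimates in Cegielski and Censor [4] and in [5, Theorems 2.5 and 2.6]. The end of the weak convergence proof is Opial's argument [15]. The contraction estimate (3.2) is Yamada's [18], and the last recursion is the elementary case of Xu's lemma [16]. Passing from $x^k$ to $y^k$ is the familiar exchange of the two half-steps; see [11, Section 3.1]. Weighing a descent term against the linear term to avoid Maingé's lemma is also an existing idea. We recall it, in a form that uses subsequences, from work on Halpern-type proximal methods such as [10], and have not traced its origin. Our contribution is inequality (2.4) and the direct argument built on it. Every step beyond textbook Hilbert space theory is proved below.

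Section 2 establishes the inequality and Section 3 derives the two theorems. Section 4 explains, by an example, the exponent that appears in $\varphi$.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The projection $P_Kx$ is the unique $\bar x\in K$ with $\langle x-\bar x,z-\bar x\rangle\le0$ for all $z\in K$. The mapping $P_K$ is nonexpansive, and
$$\|x-P_Kx\|^2\le\|x-z\|^2-\|P_Kx-z\|^2\qquad(x\in H,\ z\in K).\tag{2.1}$$

We also use Banach's contraction principle and the fact that bounded sequences in $H$ have weak cluster points. Finally, a continuous convex function on $H$ is weakly lower semicontinuous, so it attains its minimum on every nonempty bounded closed convex set.

**Lemma 2.1** *Let $K_1,\dots,K_m\subset H$ be closed and convex. Let $P$ be either $P_{K_m}\cdots P_{K_1}$ or $\sum_i\omega_iP_{K_i}$, where $\omega_i>0$ and $\sum_i\omega_i=1$. Put $\nu=1/(2m)$ in the first case and $\nu=\min_i\omega_i$ in the second. Then, for $x\in H$ and $z\in\bigcap_iK_i$,*
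$$\langle x-Px,x-z\rangle\ge\frac{m+1}{2m}\|x-Px\|^2,\tag{2.2}$$
$$\langle x-Px,x-z\rangle\ge\nu\max_i\operatorname{dist}(x,K_i)^2.\tag{2.3}$$

*Proof.* For the product, put $x_0=x$ and $x_i=P_{K_i}x_{i-1}$. For $1\le j\le m$, the triangle and Cauchy–Schwarz inequalities, followed by (2.1), give
$$\frac1m\|x-x_j\|^2\le\sum_{i=1}^m\|x_{i-1}-x_i\|^2\le\|x-z\|^2-\|Px-z\|^2=2\langle x-Px,x-z\rangle-\|x-Px\|^2.$$
The choice $j=m$ gives (2.2). Since $x_j\in K_j$ for every $j$, we also get (2.3).

For the average, apply (2.2) with $m=1$ to each $P_{K_i}$ and sum with the weights $\omega_i$:
$$\langle x-Px,x-z\rangle\ge\sum_i\omega_i\|x-P_{K_i}x\|^2.$$
This gives (2.3). It also gives (2.2), because the right side is at least $\|x-Px\|^2$ by convexity. □

Define
$$\varphi(x)=\max_i\operatorname{dist}(x,C_i)^2+\max_j\operatorname{dist}(Ax,Q_j)^6\qquad(x\in H_1).$$
This function is nonnegative, continuous and convex, and its zero set is $\Gamma$. In particular, $\Gamma$ is closed and convex.

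**Lemma 2.2** *Assume* (c), ($\gamma$), ($\rho'$) *and* ($\lambda$). *For every $R>0$ there is $\kappa>0$ such that, for all $k$, all $z\in\Gamma$ and all $x^k$ with $\|x^k-z\|\le R$, the point* (1.2) *satisfies*
$$\|y^k-z\|^2\le\|x^k-z\|^2-\kappa\,\varphi(x^k).\tag{2.4}$$
*In particular, $\|y^k-z\|\le\|x^k-z\|$ for every $x^k\in H_1$ and $z\in\Gamma$.*

*Proof.* Drop the index $k$. With $v=x-P_1x$ and $w=Ax-P_2Ax$, we have $u=A^*w$ and $y=x-\gamma(v+\tau u)$. Put
$$s_1=\langle v,x-z\rangle,\qquad s_2=\langle u,x-z\rangle=\langle w,Ax-Az\rangle,\qquad\theta=\frac{2pb}{p+1}\in[b,1).$$
By (2.2), $s_1$ and $s_2$ are nonnegative, and
$$\gamma\|v\|^2\le\theta s_1,\qquad \gamma\tau\|u\|^2\le b\,\frac{r+1}{2r}\|w\|^2\le\theta s_2.$$
Using $\|v+\tau u\|^2\le2\|v\|^2+2\tau^2\|u\|^2$, we obtain
$$\|x-z\|^2-\|y-z\|^2=2\gamma(s_1+\tau s_2)-\gamma^2\|v+\tau u\|^2\ge2a(1-\theta)(s_1+\tau s_2).\tag{2.5}$$

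It remains to bound $\tau$ from below. Since $P_2$ is nonexpansive and fixes $Az$, we have $\|w\|\le2\|A\|R$. So $\|u\|+\lambda$ and $\|Ax-Az\|$ are both at most some $M>0$ that depends only on $\|A\|$, $R$ and $d$. Then $s_2\le M\|w\|$, and
$$\tau\ge\frac{\varepsilon\|w\|^2}{2M^2}\ge\frac{\varepsilon s_2^2}{2M^4}.$$
Insert this in (2.5), and apply (2.3) to $s_1$ and $s_2$, with constants $\nu_1$ and $\nu_2$. This gives (2.4) with $\kappa=2a(1-\theta)\min\{\nu_1,\ \varepsilon\nu_2^3/(2M^4)\}$. □

## 3. Main Results

**Theorem 3.1** *Let $H_1,H_2,A,C_i,Q_j$ be as in Section 1, with $\Gamma\ne\emptyset$, and assume* (c), ($\gamma$), ($\rho'$) *and* ($\lambda$). *Then, for every $x^1\in H_1$, the sequence defined by* (1.2) *and* (1.3) *converges weakly to a point of $\Gamma$.*

*Proof.* By Lemma 2.2, for each $z\in\Gamma$ the sequence $\|x^k-z\|$ is nonincreasing, hence convergent. Thus $\{x^k\}$ is bounded, and (2.4) gives $\varphi(x^k)\to0$. Since $\varphi$ is weakly lower semicontinuous, every weak cluster point of $\{x^k\}$ lies in $\Gamma$.

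If $z$ and $z'$ are two such points, then
$$2\langle x^k,z-z'\rangle=\|x^k-z'\|^2-\|x^k-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Hence $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. A bounded sequence with only one weak cluster point converges weakly to it. □

**Theorem 3.2** *Keep the assumptions of Theorem 3.1 and assume* (t). *Let $F:H_1\to H_1$ satisfy, for some $\eta,L>0$ and all $x,x'\in H_1$,*
$$\langle Fx-Fx',x-x'\rangle\ge\eta\|x-x'\|^2,\qquad\|Fx-Fx'\|\le L\|x-x'\|,$$
*and let $\mu\in(0,2\eta/L^2)$. Then, for every $x^1\in H_1$, the sequence defined by* (1.2) *and* (1.4) *converges strongly to the unique solution of the variational inequality*
$$z_*\in\Gamma,\qquad\langle Fz_*,z_*-z\rangle\le0\quad\forall z\in\Gamma.\tag{3.1}$$

*Proof.* Put $G=I-\mu F$. Expanding the square gives
$$\|Gx-Gx'\|^2\le\big(1-\mu(2\eta-\mu L^2)\big)\|x-x'\|^2,$$
so $G$ is $(1-\sigma)$-Lipschitz for some $\sigma\in(0,1)$. Problem (3.1) is equivalent to $z_*=P_\Gamma Gz_*$, so it has exactly one solution.

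Put $g=Gz_*-z_*=-\mu Fz_*$. By (1.4),
$$x^{k+1}-z_*-t_kg=(1-t_k)(y^k-z_*)+t_k(Gy^k-Gz_*),$$
and therefore
$$\|x^{k+1}-z_*-t_kg\|\le(1-\sigma t_k)\|y^k-z_*\|.\tag{3.2}$$
Fix $R>\max\{\|x^1-z_*\|,\|g\|/\sigma\}$, and let $B$ be the closed ball with centre $z_*$ and radius $R$. If $x^k\in B$, then $y^k\in B$ by Lemma 2.2, and (3.2) gives $\|x^{k+1}-z_*\|\le(1-\sigma t_k)R+t_k\|g\|\le R$. So all iterates lie in $B$.

Let $e_k=\|y^k-z_*\|^2$. Squaring (3.2) gives
$$\|x^{k+1}-z_*\|^2\le(1-\sigma t_k)e_k+2t_k\langle g,x^{k+1}-z_*\rangle.$$
Now apply (2.4) *at the index $k+1$*:
$$e_{k+1}\le(1-\sigma t_k)e_k+\big[\,2t_k\langle g,x^{k+1}-z_*\rangle-\kappa\varphi(x^{k+1})\,\big].\tag{3.3}$$

Fix $\delta>0$. The set
$$K=\{x\in B:\ 2\langle g,x-z_*\rangle\ge\sigma\delta\}$$
is bounded, closed and convex, and by (3.1) it does not meet $\Gamma$. Hence there is $\ell>0$ such that $\varphi\ge\ell$ on $K$ (any $\ell$ will do if $K$ is empty). Choose $k_0$ so that $2t_k\|g\|R\le\kappa\ell$ for all $k\ge k_0$.

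For such $k$, the bracket in (3.3) is at most $\sigma\delta t_k$. Indeed, it is nonpositive if $x^{k+1}\in K$, and otherwise its first term is already less than $\sigma\delta t_k$. Thus
$$e_{k+1}-\delta\le(1-\sigma t_k)(e_k-\delta)\qquad(k\ge k_0),$$
and so
$$e_n\le\delta+R^2\prod_{k=k_0}^{n-1}(1-\sigma t_k)\qquad(n>k_0).\tag{3.4}$$
The product tends to $0$ because $\sum_kt_k=\infty$. As $\delta$ was arbitrary, $e_n\to0$. Finally, (3.2) gives $\|x^{k+1}-z_*\|\le\sqrt{e_k}+t_k\|g\|\to0$. □

**Remarks**

1. For $\bar u\in H_1$, take $Fx=x-\bar u$ and $\mu=1$. Then (1.4) becomes the Halpern-type method $x^{k+1}=t_k\bar u+(1-t_k)y^k$, and its limit is $P_\Gamma\bar u$.

2. The proofs use neither the constant $c$ nor the margin $\varepsilon$ at the upper end of ($\rho'$). Both theorems therefore hold with $\lambda_k\in(0,d]$ and $\rho_k\in[\varepsilon,(r+1)/r]$.

3. The index $k_0$ in (3.4) depends on $x^1$ only through $R$, and on $\gamma_k,\rho_k,\lambda_k$ only through $a,b,\varepsilon,d$. With these bounds and all other data fixed, the convergence in Theorem 3.2 is uniform over bounded sets of starting points and over all admissible sequences $\gamma_k,\rho_k,\lambda_k$.

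## 4. Numerical Example

The constant $\kappa$ in Lemma 2.2 does not depend on the shape or position of the sets $C_i$ and $Q_j$. The following exact computation, which is not needed for the proofs, shows that no exponent smaller than $6$ allows such a constant.

Take $H_1=H_2=\mathbb R^2$, $A=I$, $p=1$, $C_1=\mathbb R^2$ and $r=2$. For $0<h<1$, let $Q_1,Q_2$ be the lines spanned by $(\sqrt{1-h^2},\pm h)$, and let $P_2=(P_{Q_1}+P_{Q_2})/2$. Then $\Gamma=\{0\}$.

The point $x^1=(1,0)$ is at distance $h$ from each line, so $\varphi(x^1)=h^6$. Also $u^1=(h^2,0)$. With $\gamma_1=1/2$ and $\rho_1=\lambda_1=1$, formula (1.2) gives
$$y^1=(1-q,0),\qquad q=\frac{h^6}{4(1+h^2)^2}.$$
Hence
$$\frac{\|x^1\|^2-\|y^1\|^2}{h^6}=\frac{2-q}{4(1+h^2)^2}\longrightarrow\frac12\qquad(h\to0).$$
For $h=0.5$, $0.1$ and $0.01$, the ratio is approximately $0.3196$, $0.4901$ and $0.4999$. The decrease is thus of exact order $h^6$.

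## 5. Conclusions

Under the hypotheses of [1], both convergence theorems of that paper follow from inequality (2.4), for all four choices of $P_1$ and $P_2$. Weak convergence uses the lower semicontinuity of the convex function $\varphi$. Strong convergence uses its positive minimum on the intersection of a ball with a half-space that misses $\Gamma$.

## References

[1] Anh N. T. Q., *New iterative methods of Krasnosel'skii-Mann type for the multiple-sets split feasibility problem*, East-West J. Math. **20**(1) (2018), 59–75.

[2] Aoyama K. and Kohsaka F., *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl. **2014** (2014), 17.

[3] Buong Ng., *Iterative algorithms for the multiple-sets split feasibility problem in Hilbert spaces*, Numer. Algorithms (2017), DOI 10.1007/s11075-017-0282-4.

[4] Cegielski A. and Censor Y., *Extrapolation and local acceleration of an iterative process for common fixed point problems*, J. Math. Anal. Appl. **394** (2012), 809–818; arXiv:1204.4284.

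[5] Cegielski A., Gibali A., Reich S. and Zalas R., *Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem*, arXiv:1908.07398.

[6] Cegielski A., Reich S. and Zalas R., *Regular sequences of quasi-nonexpansive operators and their applications*, SIAM J. Optim. **28** (2018), 1508–1532; arXiv:1710.00534.

[7] Cegielski A. and Zalas R., *Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators*, Numer. Funct. Anal. Optim. **34** (2013), 255–283.

[8] Censor Y. and Elfving T., *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[9] Censor Y., Elfving T., Kopf N. and Bortfeld T., *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071–2084.

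[10] Cui H. and Ceng L., *Convergence of over-relaxed contraction-proximal point algorithm in Hilbert spaces*, Optimization **66** (2017), 793–809.

[11] Gibali A., Reich S. and Zalas R., *Outer approximation methods for solving variational inequalities in Hilbert space*, Optimization **66** (2017), 417–437; arXiv:1702.00812.

[12] Hirstoaga S. A., *Iterative selection methods for common fixed point problems*, J. Math. Anal. Appl. **324** (2006), 1020–1035.

[13] López G., Martín-Márquez V., Wang F. and Xu H. K., *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems **28** (2012), 085004.

[14] Maingé P. E., *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[15] Opial Z., *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

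[16] Xu H. K., *An iterative approach to quadratic optimization*, J. Optim. Theory Appl. **116** (2003), 659–678.

[17] Xu H. K., *A variable Krasnosel'skii–Mann algorithm and the multiple-set split feasibility problem*, Inverse Problems **22** (2006), 2021–2034.

[18] Yamada I., *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications (D. Butnariu, Y. Censor and S. Reich, eds.), North-Holland, Amsterdam, 2001, 473–504.
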